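\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\hXi}{\widehat{\Xi}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hPsi}{\widehat{\Psi}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Dr}{\texttt{Dr.k-NN}}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\Large\bf The Critical Radius of Distributionally Robust $k$-Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing the radius of the uncertainty set is a central problem in Wasserstein distributionally robust learning. In this paper, we determine how large it must be for the distributionally robust weighted $k$-nearest neighbor classifier (\Dr) of Zhu, Xie, Zhang, Gao and Xie to reach the Bayes risk. With $n$ samples per class in $\R^d$, there is a sharp threshold $t_*n^{-1/d}$: vanishing radii that exceed it by any fixed factor give Bayes consistency, and radii that fall short by any fixed factor do not. The threshold is the same for every fixed $k$, holds for any number of classes, and needs no smoothness or tail condition on the densities. For two classes, $t_*$ is the cost of an unbalanced random matching, which we compute in closed form on the line. In high dimension, when the local sample spacing concentrates, the critical radius is the Bayes error times the nearest neighbor distance, and the transition is all-or-nothing. Below it, the robust $1$-NN classifier makes almost the same predictions as vanilla $1$-NN; above it, the classifier is Bayes optimal. We also give a data-driven radius that makes \Dr{} consistent in every separable metric space.
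\end{abstract}

\section{Introduction}

Nearest neighbor classifiers trust every training label. When the classes overlap, a fixed fraction of the training samples lie where another class is more likely, and each such sample misleads the queries around it. For this reason the $k$-nearest neighbor ($k$-NN) rule with fixed $k$ does not in general reach the Bayes risk \cite{CH}. Zhu et al.\ \cite{Zhu} illustrate the difficulty with a photograph of a dog disguised as a mop, and propose distributional robustness as the remedy. Their classifier, \Dr, lets an adversary move each empirical class distribution within a Wasserstein ball of radius $\vartheta$, and then votes with the least favorable distributions as weights.

The method depends on $\vartheta$ for all of its benefit. The analysis in \cite{Zhu} gives a generalization bound that improves as $\vartheta$ grows, and the radius is then chosen by cross-validation. This leaves the statistical questions open. Can robustness alone remove the effect of misleading samples? How much of it is needed? What is gained with less?

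In this paper, we answer these questions in the large-sample limit. We keep $k$ fixed, so that any gain comes from robustness and not from averaging over more neighbors as in \cite{Stone}. First, we show that consistency in $\R^d$ has a sharp threshold $\vartheta=t_*n^{-1/d}$, with a variational formula for $t_*$ (Theorem~\ref{thm:threshold}). For two classes and $\vartheta_n\to0$, the result reads
\[
\text{\Dr{} is Bayes consistent}\quad\Longleftrightarrow\quad \liminf_{n\to\infty}n^{1/d}\vartheta_n\ge t_* .
\]
Next, we express $t_*$ through random matchings and evaluate it for $d=1$ (Theorem~\ref{thm:constant}). We then show that in high dimension a subcritical radius, even $99\%$ of the critical one, leaves the $1$-NN rule essentially unchanged (Theorem~\ref{thm:nothing}). Finally, we extend the sufficiency part to general metric spaces (Theorem~\ref{thm:metric}) and obtain a universally consistent radius that needs no validation (Corollary~\ref{cor:universal}).

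The mechanism is as follows. The adversary raises the risk cheaply by moving misleading samples onto nearby samples of the Bayes class, and the critical radius is the cost of finishing this job. Beyond it, the optimal value is flat in $\vartheta$ on the scale $n^{-1/d}$. The slope of the optimal value controls the Lipschitz norm of the classifier, which therefore becomes too smooth to fit individual samples. Below the critical radius, a positive fraction of the misleading samples are still fitted.

\paragraph{Related work}
Wasserstein radii are commonly chosen to cover the true distribution \cite{EK,FG}. Radii of order about $n^{-1/2}$ suffice for loss classes of limited complexity \cite{BKM,Gao}, and \cite{Liu} bounds the risk of robust regression with Lipschitz-constrained networks. In \Dr{} the minimization is over all classifiers, so the radius is the only control on complexity.

Our work is closest to that of Xie, Gao and Xie \cite{XGX}, who study radii for the two-class robust test introduced in \cite{GXXX}. Following \cite{BKM}, they bound from above the smallest radius at which the uncertainty sets contain a pair of distributions for which the Bayes test is optimal. Our critical radius is related to this profile function in spirit, but the results differ in three ways. First, we analyze the risk of the classifier that is actually fitted. Second, we prove necessity as well as sufficiency, with the same constant. Third, we allow any number of classes.

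Nearest neighbors were connected to Lipschitz classifiers in \cite{LB}. Consistent modifications of $1$-NN appear in \cite{KW} and, for all separable metric spaces, in \cite{HKSW,GW}. Thus universally consistent rules are known to exist, and Corollary~\ref{cor:universal} adds that \Dr{} is one. For a graph total variation penalty, \cite{GTM} identifies overfitting and consistency regimes separated by orders of magnitude. Multi-class adversarial classification is linked to optimal transport in \cite{GJK}.

We borrow the subadditive method from random Euclidean matching \cite{DY,BB,GT}, and we use a matching bound of Talagrand \cite{Tal}. Decomposing a matching on the line into the levels of a random walk is also a known device; see \cite{HJW}. Approximate formulas for the unbalanced cost on the line are given in \cite{ZSO}. We are not aware of an earlier exact formula.

\section{Distributionally Robust $k$-NN}\label{sec:model}

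In this section, we describe the sampling model and recall the classifier of \cite{Zhu}.

\subsection{Risk and consistency}

Let $(\Xi,c)$ be a fixed separable metric space of features, with closed balls $B(x,r)$. There are $M\ge2$ classes with distributions $P_1,\dots,P_M$. We observe $n$ independent samples from each class, written $(\xi^i,y^i)$, $1\le i\le Mn$. Let $\hXi$ be the set of training points and $\hP_m$ the empirical distribution of class $m$. Let $p_m$ be the density of $P_m$ with respect to a common dominating measure, which we omit from integrals. Put
\[
\mu:=\sum_m P_m,\qquad p:=\sum_m p_m,\qquad p_*:=\max_m p_m ,
\]
and let $y^*(x)$ be the smallest $m$ with $p_m(x)=p_*(x)$.

A randomized classifier is a map $\pi$ from $\Xi$ to the probability simplex $\Delta_M$. Its \emph{risk} is $\Psi(\pi):=\sum_m\E_{P_m}[1-\pi_m]$. The Bayes risk is $\Psi^*:=\int(p-p_*)$, and
\begin{equation}\label{eq:excess}
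\Psi(\pi)-\Psi^*=\sum_m\int(p_*-p_m)\pi_m .
\end{equation}
A sequence of classifiers is \emph{consistent} if its risk tends to $\Psi^*$ in probability, or equivalently in mean. We call sample $i$ \emph{noisy} if $y^i\ne y^*(\xi^i)$. The expected number of noisy samples is $n\Psi^*$.

\subsection{The robust classifier}

Let $\mathcal W$ be the Wasserstein distance of order one. For a common radius $\vartheta\ge0$, consider
\begin{equation}\label{eq:minimax}
V_n(\vartheta):=\min_{\pi:\hXi\to\Delta_M}\ \max_{\mathcal W(Q_m,\hP_m)\le\vartheta,\ 1\le m\le M}\ \sum_m\E_{Q_m}[1-\pi_m],
\end{equation}
where each $Q_m$ is a distribution on $\hXi$. This finite-dimensional bilinear game has a saddle point $(\pi^*;P_1^*,\dots,P_M^*)$. The $P_m^*$ are the \emph{least favorable distributions} (LFDs). Our results hold for every measurable choice of saddle point.

Fix $k\ge1$, and let $\tau_1(x),\dots,\tau_k(x)$ index the nearest training points to a query $x$, in order of distance. \Dr{} selects a class maximizing the vote $\sum_{j\le k}P_m^*(\xi^{\tau_j(x)})$. The tie-breaking rule is left free in \cite{Zhu}. We choose among the tied classes with probabilities proportional to $\pi_m^*(\xi^{\tau_1(x)})$, and arbitrarily if these all vanish. Denote the resulting classifier by $\hpi_n$.

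Since $\pi^*$ is a best response to the LFDs, $\pi_m^*(\xi^i)>0$ implies $P_m^*(\xi^i)=\max_lP_l^*(\xi^i)$. For $k=1$ we thus have $\hpi_n(x)=\pi^*(\xi^{\tau_1(x)})$, the minimax optimal rule of \cite[Theorem 2]{Zhu}. For general $k$, a class with $\pi^*_m>0$ at all $k$ neighbors has a maximal vote, so
\begin{equation}\label{eq:vote}
\hpi_{n,m}(x)\ge\min_{j\le k}\pi_m^*(\xi^{\tau_j(x)}).
\end{equation}
This is the only property of the vote that we use.

\section{Theoretical Properties}\label{sec:theory}

In this section, we locate the critical radius, compute it, and describe what happens below it. The proofs are in Appendix~\ref{app:proofs}. Sections~\ref{sec:critical}--\ref{sec:highdim} use the following setting.

\begin{assumption}\label{ass}
$\Xi=\R^d$, and $c$ is induced by a norm whose unit ball has volume $v_d$. The $p_m$ are Lebesgue densities, the maximizer of $m\mapsto p_m(x)$ is unique for $\mu$-almost every $x$, and $\Psi^*>0$.
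\end{assumption}

\subsection{The Critical Radius}\label{sec:critical}

We first measure how much noise a Lipschitz classifier can fit. For a finite labeled configuration $\omega=\{(x_i,y_i)\}$ and $\lambda\in(0,\infty)^M$, let
\[
G_\lambda(\omega):=\max\Big\{\sum_if_{y_i}(x_i):\ f_m:\{x_i\}\to[0,1]\text{ is $\lambda_m$-Lipschitz},\ \sum_mf_m\le1\Big\}.
\]
Let $\Pi_{\mathbf a}^L$ consist of independent Poisson processes on $[0,L)^d$, one per class, with intensities $\mathbf a=(a_1,\dots,a_M)$. Define
\begin{equation}\label{eq:g}
g(\lambda;\mathbf a):=\lim_{L\to\infty}L^{-d}\,\E G_\lambda(\Pi^L_{\mathbf a})-\max_ma_m .
\end{equation}
The limit exists by Lemma~\ref{lem:lln}. The nonnegative number $g$ is the gain, per unit volume, over always predicting the most frequent class. With $\mathbf p=(p_1,\dots,p_M)$ and $|\lambda|=\sum_m\lambda_m$, set
\begin{equation}\label{eq:tstar}
\cG(\lambda):=\int g(\lambda;\mathbf p(x))\,dx,\qquad t_*:=\sup_{\lambda\in(0,\infty)^M}\frac{\cG(\lambda)}{|\lambda|}.
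\end{equation}
The value $t_*=\infty$ is allowed.

\begin{thm}\label{thm:threshold}
Under Assumption~\ref{ass}, for every $s>0$,
\begin{equation}\label{eq:value}
V_n(sn^{-1/d})\to V(s):=\Psi^*-\sup_\lambda\{\cG(\lambda)-s|\lambda|\}\quad\text{in probability}.
\end{equation}
Let $\vartheta_n\to0$ be deterministic, and put $t:=\liminf_nn^{1/d}\vartheta_n$. For every fixed $k$, \Dr{} with radius $\vartheta_n$ satisfies the following.
\begin{enumerate}
\item[(a)] If $t>t_*$ or $t=\infty$, it is consistent, and $V_n(\vartheta_n)\to\Psi^*$ in probability.
\item[(b)] If $t<t_*$, it is not consistent.
\item[(c)] If $M=2$, it is consistent if and only if $t\ge t_*$.
\end{enumerate}
\end{thm}

Note that $V(s)=\Psi^*$ exactly when $s\ge t_*$. The same threshold therefore governs whether the worst-case risk can be trusted. Above it, $V_n$ converges to the same limit as the true risk. Below it, $V_n$ is asymptotically smaller than the risk of every classifier.

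\subsection{The Critical Radius as a Matching Cost}

For a two-class configuration $\omega$ and $R>0$, let $T_R(\omega)$ be the least cost of a partial matching between the classes. Each edge costs its length, each unmatched point of class $2$ costs $R$, and unmatched points of class $1$ are free. For $a\ge b\ge0$, define
\[
\gamma_R(a,b):=\lim_{L\to\infty}L^{-d}\,\E T_R(\Pi^L_{(a,b)}),\qquad\gamma(a,b):=\lim_{R\uparrow\infty}\gamma_R(a,b).
\]
Thus $\gamma$ is the cost per unit volume of matching the minority into the majority. We also put
\[
D(x):=(v_d\,p(x))^{-1/d},\qquad J:=\int_{\{p>0\}}(p-p_*)D .
\]
The distance from $x$ to the nearest training point has scale $D(x)n^{-1/d}$, and $J$ adds up this spacing over the noisy samples.

\begin{thm}\label{thm:constant}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] If $M=2$, then $t_*=\frac12\int\gamma\big(\max(p_1,p_2),\min(p_1,p_2)\big)\,dx$.
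\item[(b)] On the line with its usual metric, for $a>b\ge0$,
\[
\gamma(a,b)=\frac{a+b}{2(a-b)}\left(1-\frac2\pi\,\mathsf E\Big(\frac{2\sqrt{ab}}{a+b}\Big)\right),\qquad\mathsf E(\kappa):=\int_0^{\pi/2}\sqrt{1-\kappa^2\cos^2\theta}\,d\theta .
\]
\item[(c)] For all $M$ and $d$, $t_*\ge\Gamma(1+1/d)J/M>0$. For $d\ge3$ and a universal constant $C_0$,
\[
t_*\le M^{1/d}\Big(1+\frac{C_0\log d}{d}\Big)J .
\]
When $M=2$, this upper bound holds with $J/2$ in place of $J$.
\end{enumerate}
\end{thm}

In particular, for $d\ge3$ the constant $t_*$ is finite exactly when $J$ is finite. This includes all compactly supported densities.

\subsection{All-or-Nothing in High Dimension}\label{sec:highdim}

In high dimension, the spacing $D$ is often nearly constant. For $M=2$, let
\[
\bar D:=\frac12\int D\,d\mu,\qquad\eta:=\int\Big|\frac D{\bar D}-1\Big|\,d\mu+\frac{\log d}d .
\]
For example, $\eta\to0$ as $d\to\infty$ for the Gaussian classes of Section~\ref{sec:examples}.

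\begin{thm}\label{thm:nothing}
Let Assumption~\ref{ass} hold with $M=2$, $d\ge3$ and $\bar D<\infty$. For a universal constant $C$,
\[
\Big|\frac{t_*}{\bar D}-\frac{\Psi^*}2\Big|\le C\eta .
\]
Moreover, let $k=1$ and $\vartheta_n=u\,t_*n^{-1/d}$ with $0<u<1$. For a fresh query $X\sim\mu/2$,
\[
\limsup_{n\to\infty}\PP\big(\text{$\hpi_n$ and vanilla $1$-NN give $X$ different labels}\big)\le C\sqrt{\frac\eta{1-u}} .
\]
\end{thm}

For $u\ge1$ the classifier is consistent by Theorem~\ref{thm:threshold}. Hence, as first $n\to\infty$ and then $\eta\to0$, the risk becomes a step function of $u$. It equals the vanilla $1$-NN risk for $u<1$ and the Bayes risk for $u\ge1$.

The step occurs at the Bayes error probability $\Psi^*/2$ times the nearest neighbor distance $\bar Dn^{-1/d}$. In comparison, a radius that covers the true distributions is at least the mean distance from a fresh query to the training set. Covering is thus too conservative by a factor of at least about $2/\Psi^*$.

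\subsection{Generalization Bound in Metric Spaces}

We now drop Assumption~\ref{ass}. Define the mass of the sparsely sampled region,
\[
\beta_n(r,K):=\mu\{x:n\mu(B(x,r))<K\}.
\]
Let $\lambda^*$ be the vector of optimal multipliers of the Wasserstein constraints associated with $\pi^*$; see Lemma~\ref{lem:dual}. All our positive results rest on the following finite-sample bound.

\begin{prop}\label{prop:bound}
For every $r\ge0$ and $K\ge2k$, there is a random variable $Z\ge0$ with
$\E Z\le2\beta_n(r,K)+M^{3/2}/\sqrt K+4M/K$ such that, simultaneously for all $\vartheta\ge0$,
\[
\Psi(\hpi_n)\le V_n(\vartheta)+(5r-\vartheta)|\lambda^*|+Z .
\]
\end{prop}

If $V_n(\vartheta_n)$ is to be an asymptotically valid bound on the risk, it must reach $\Psi^*$. The next result shows that, for overlapping classes, this necessary condition is also sufficient up to a factor $1+\varepsilon$ in the radius.

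\begin{thm}\label{thm:metric}
Let $\Xi$ be any separable metric space, and suppose that $p_*<p$ holds $\mu$-almost everywhere. Let $\rho_n>0$ be deterministic with $V_n(\rho_n)\to\Psi^*$ in probability. If $\vartheta_n\to0$ and $\vartheta_n\ge(1+\varepsilon)\rho_n$ for some $\varepsilon>0$, then \Dr{} with radius $\vartheta_n$ is consistent.
\end{thm}

\section{Proposed Choice of Radius}\label{sec:algorithm}

The results above suggest measuring the radius in units of the nearest neighbor distance. The following procedure does so without knowledge of the dimension.

{\bf Step 1.} [\textit{Radius}] Compute
\begin{equation}\label{eq:radius}
\widehat\vartheta_n:=\bigg(\frac1{Mn}\sum_{i=1}^{Mn}\min\Big\{1,\ \min_{j\ne i}c(\xi^i,\xi^j)\Big\}\bigg)^{1/2}.
\end{equation}

{\bf Step 2.} [\textit{Classification}] Solve \eqref{eq:minimax} once with $\vartheta=\widehat\vartheta_n$, and output $\hpi_n$.

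\begin{cor}\label{cor:universal}
For every fixed $k$, this classifier is consistent for all $P_1,\dots,P_M$ on every separable metric space.
\end{cor}

The square root makes \eqref{eq:radius} deliberately supercritical. We make no claim about the resulting rate of convergence.

\section{Examples}\label{sec:examples}

In this section, we evaluate the threshold in two models with $M=2$. Throughout, $\vartheta_n\to0$.

\paragraph{Constant label noise.}
Let $p_1=3/2$ on $[0,1/2]$ and $p_1=1/2$ on $(1/2,1]$, and let $p_2=2-p_1$ on $[0,1]$. By Theorems~\ref{thm:threshold} and~\ref{thm:constant}, \Dr{} is consistent if and only if
\[
\liminf_nn\vartheta_n\ge\frac12-\frac1\pi\,\mathsf E(\sqrt3/2)\approx0.1145 .
\]
Covering the true distributions would require a radius of order $n^{-1/2}$.

\paragraph{Gaussian classes.}
Let $P_1,P_2$ be Gaussian with identity covariance and means at a fixed Euclidean distance $s>0$. For $d=1$, the integrand in Theorem~\ref{thm:constant}(a) has a nonintegrable singularity where the densities cross. Hence $t_*=\infty$, and consistency is equivalent to $n\vartheta_n\to\infty$.

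Now let $d\to\infty$. Under $P_m$, the variable $p_m^{-1/d}$ is distributed as $\sqrt{2\pi}\exp(\chi_d^2/2d)$, which tends to $\sqrt{2\pi e}$ in $L^2$. Also, $(p_m/p)^{1/d}\le1$ has mean at least $2^{-1/d}$, by Jensen's inequality. Since $v_d^{-1/d}\sim\sqrt{d/(2\pi e)}$, we get $\eta\to0$ and $\bar D\sim\sqrt d$. With $\Phi$ the standard normal distribution function, the all-or-nothing transition occurs at
\[
t_*\sim\Phi(-s/2)\sqrt d .
\]

\section{Conclusion}

Distributional robustness alone makes a nearest neighbor rule with fixed $k$ Bayes optimal, once the radius passes a critical value that we have identified. In high dimension, a smaller radius gives the $1$-NN rule essentially no benefit. Our results concern a fixed feature map, equal class sizes and a common radius. The boundary case $t=t_*<\infty$ for $M\ge3$, the width of the transition at finite $n$, and jointly learned features remain open.

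\newpage
\appendix

\section{Proofs for Sections~\ref{sec:theory} and~\ref{sec:algorithm}}\label{app:proofs}

We write $e_m$ for the vertices of $\Delta_M$, and $\hPsi(f):=\sum_m\E_{\hP_m}[1-f_m]$ for the empirical risk.

\subsection{Proof of Proposition~\ref{prop:bound}}

We begin with a form of the standard duality \cite{GK,Zhu}. Call $(\lambda,f)$ \emph{admissible} if $\lambda\in[0,\infty)^M$, each $f_m:\hXi\to[0,1]$ is $\lambda_m$-Lipschitz, and $\sum_mf_m\le1$. We do not require $\sum_mf_m=1$, and we do not use \cite[Theorem 3]{Zhu}.

\begin{lemma}\label{lem:dual}
$V_n(\vartheta)$ is the minimum of $\hPsi(f)+\vartheta|\lambda|$ over admissible pairs. For every minimax $\pi^*$, there is a minimizer $(\lambda^*,f^*)$ with $f^*\le\pi^*$. Consequently,
\begin{equation}\label{eq:super}
V_n(\vartheta')\le V_n(\vartheta)+(\vartheta'-\vartheta)|\lambda^*|\qquad\text{for all }\vartheta'\ge0 .
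\end{equation}
\end{lemma}

\begin{proof}
Given an admissible pair, choose any classifier $\pi\ge f$. For feasible $Q_m$ we have $\E_{Q_m}\pi_m\ge\E_{Q_m}f_m\ge\E_{\hP_m}f_m-\lambda_m\vartheta$. Hence $V_n(\vartheta)\le\hPsi(f)+\vartheta|\lambda|$. Conversely, linear programming duality gives $\lambda_m^*\ge0$ such that
\[
\min_{\mathcal W(Q_m,\hP_m)\le\vartheta}\E_{Q_m}\pi_m^*=\E_{\hP_m}f_m^*-\lambda_m^*\vartheta,\qquad f_m^*(x):=\min_i\{\pi_m^*(\xi^i)+\lambda_m^*c(x,\xi^i)\}.
\]
On $\hXi$, the function $f_m^*$ is $\lambda_m^*$-Lipschitz and $0\le f_m^*\le\pi_m^*$. So the pair is admissible and has value $V_n(\vartheta)$. Using this pair at radius $\vartheta'$ gives \eqref{eq:super}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Let $A=\{x:n\mu(B(x,r))\ge K\}$. Points at distance more than $2r$ have disjoint $r$-balls, so a maximal such subset of $A$ has at most $Mn/K$ elements. Hence $A$ splits into at most $Mn/K$ deterministic Borel sets $A_j$ of diameter at most $4r$. Let $A'$ be the set of $x$ for which $B(x,r)$ contains fewer than $k$ samples, and define
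\[
Z:=\sum_m\Big(\sum_j|\hP_m(A_j)-P_m(A_j)|+\hP_m(A^c)\Big)+\mu(A').
\]
By Cauchy--Schwarz, each inner sum has mean at most $\sum_j\sqrt{P_m(A_j)/n}\le\sqrt{M/K}$. For $x\in A$, Chebyshev's inequality and $K\ge2k$ give $\PP(x\in A')\le4/K$. Since $\mu(A^c)=\beta_n(r,K)$, the bound on $\E Z$ follows.

Extend each $f_m^*$ separately to a $\lambda_m^*$-Lipschitz function $\Xi\to[0,1]$. By \eqref{eq:vote}, $\hpi_{n,m}\ge f_m^*-\lambda_m^*r$ outside $A'$. Moreover, $f_m^*$ oscillates by at most $4r\lambda_m^*$ on each $A_j$. Therefore
\[
\Psi(\hpi_n)\le\sum_m\E_{P_m}[1-f_m^*]+r|\lambda^*|+\mu(A')\le\hPsi(f^*)+5r|\lambda^*|+Z .
\]
Finally, $\hPsi(f^*)=V_n(\vartheta)-\vartheta|\lambda^*|$.
\end{proof}

The next two lemmas turn this bound into a criterion for consistency.

\begin{lemma}\label{lem:approx}
For every $\delta>0$ there is a Lipschitz map $h:\Xi\to\Delta_M$ with $\int(1-h_{y^*(x)}(x))\,d\mu\le\delta$. If $\vartheta_n\to0$ in probability, then $V_n(\vartheta_n)\le\Psi^*+o_P(1)$.
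\end{lemma}

\begin{proof}
Choose closed sets $F_m\subset\{y^*=m\}$ whose union misses $\mu$-measure at most $\delta/2$. Let $h(x)$ be the Euclidean projection onto $\Delta_M$ of the vector $((1-Lc(x,F_m))_+)_m$. As $L\to\infty$, $h\to e_m$ pointwise on $F_m$, so a large $L$ works. By Lemma~\ref{lem:dual} and the law of large numbers, $V_n(\vartheta_n)\le\Psi(h)+o_P(1)$. By \eqref{eq:excess}, $\Psi(h)\le\Psi^*+\delta$.
\end{proof}

\begin{lemma}\label{lem:criterion}
Let $\vartheta_n\to0$, and let $\rho_n>0$ be deterministic with
\begin{equation}\label{eq:tight}
\lim_{A\to\infty}\limsup_{n\to\infty}\beta_n(A\rho_n,K)=0\qquad\text{for every }K.
\end{equation}
If the multipliers at radius $\vartheta_n$ satisfy $\rho_n|\lambda^*|\to0$ in probability, then $\Psi(\hpi_n)$ and $V_n(\vartheta_n)$ tend to $\Psi^*$ in probability.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:bound} with $r=A\rho_n$ and Lemma~\ref{lem:approx} give
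\[
\Psi^*\le\Psi(\hpi_n)\le V_n(\vartheta_n)+o_P(1)+Z\le\Psi^*+o_P(1)+Z .
\]
Taking first $K$ and then $A$ large makes $\limsup_n\E Z$ arbitrarily small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

Let $\omega_n$ be the labeled sample with all locations multiplied by $n^{1/d}$. We use the following standard Poisson approximation. At a Lebesgue point $x$ of all the $p_m$, the functions $p_m(x+n^{-1/d}\,\cdot)$ converge to the constants $p_m(x)$ locally in $L^1$. Hence, on bounded sets, $\omega_n-n^{1/d}x$ converges in total variation to independent Poisson processes with intensities $\mathbf p(x)$.

The proof uses two more lemmas.

\begin{lemma}\label{lem:lln}
The limit in \eqref{eq:g} exists. For every $\lambda\in(0,\infty)^M$,
\[
F_n(\lambda):=M-G_\lambda(\omega_n)/n\to\Psi^*-\cG(\lambda)\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
Partition $\R^d$ into a grid of cubes $Q$ of side $L$. Let $N_\partial(\omega)$ count the points within distance $1/\min_m\lambda_m$ of the complement of their own cube. We claim that
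\begin{equation}\label{eq:glue}
\sum_QG_\lambda(\omega\cap Q)-N_\partial(\omega)\le G_\lambda(\omega)\le\sum_QG_\lambda(\omega\cap Q).
\end{equation}
The upper bound follows by restriction. For the lower bound, take an optimizer $f^Q$ in each cube and set $f_m(x)=\min\{f_m^Q(x),\lambda_mc(x,Q^c)\}$ for $x\in Q$. This is $\lambda_m$-Lipschitz within each cube. If $x,x'$ lie in different cubes, both values lie in $[0,\lambda_mc(x,x')]$. So $f$ is feasible, and it agrees with $f^Q$ away from the points counted by $N_\partial$.

Put $g_L(\mathbf a)=L^{-d}\E G_\lambda(\Pi_{\mathbf a}^L)$. The upper bound in \eqref{eq:glue}, with $G_\lambda(\omega)\le|\omega|$ used on incomplete cubes, gives $\limsup_{L'\to\infty}g_{L'}\le g_L$ for each $L$. Hence $g_L$ converges.

Next, let $H$ be a measurable function of configurations in $[0,L)^d$, with $0\le H(\omega)\le|\omega|$. Identifying each $Q$ with $[0,L)^d$, we claim that
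\begin{equation}\label{eq:cubes}
\frac1n\sum_QH(\omega_n\cap Q)\to L^{-d}\int\E H(\Pi^L_{\mathbf p(x)})\,dx\quad\text{in probability}.
\end{equation}
The left side has mean $L^{-d}\int\E H(\omega_n\cap Q_{n,x})\,dx$, where $Q_{n,x}$ is the cube containing $n^{1/d}x$. By Poisson approximation and Fatou's lemma, the lower limit of this mean is at least the right side. The same holds for $|\omega|-H(\omega)$. The two means add up to $M$, as do the two right sides, so both means converge. For $\min(H,K)$, changing one sample changes the sum over cubes by at most $2K$. The normalized sum then has variance $O(1/n)$, by the Efron--Stein inequality. The limiting mean for $H-\min(H,K)$ tends to zero as $K\to\infty$. This proves \eqref{eq:cubes}.

Apply \eqref{eq:cubes} to $G_\lambda$ and to $N_\partial$. By \eqref{eq:glue}, $G_\lambda(\omega_n)/n$ is within $O(1/L)+o_P(1)$ of $\int g_L(\mathbf p(x))\,dx$. Since $g_L(\mathbf p)\le p$, this integral tends to $\int p_*+\cG(\lambda)$ as $L\to\infty$. Finally, $M-\int p_*=\Psi^*$.
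\end{proof}

\begin{lemma}\label{lem:match}
Let $M=2$, let $R=1/\min(\lambda_1,\lambda_2)$, and let $N_1$ be the number of class-$1$ points of $\omega$. Then
\begin{equation}\label{eq:matchdual}
T_R(\omega)=\max\Big\{\sum_{y_i=2}u(x_i)-\sum_{y_i=1}u(x_i):\ u:\R^d\to[0,R]\text{ is $1$-Lipschitz}\Big\},
\end{equation}
and $G_\lambda(\omega)=N_1+T_R(\omega)/R$. Hence $\gamma_R$ is well defined, and
\[
\cG(\lambda)=I_R/R,\qquad I_R:=\int\gamma_R(p_*,p-p_*)\,dx .
\]
Moreover, $I_R\uparrow2t_*$ as $R\to\infty$, and $I_R<2t_*$ for every finite $R$.
\end{lemma}

\begin{proof}
The cost of any partial matching is at least the right side of \eqref{eq:matchdual}. By duality for bipartite matching, $T_R=\sum_xu_x-\sum_zv_z$ for some numbers $u_x\le R$ and $v_z\ge0$ with $u_x-v_z\le c(x,z)$. Here $x$ ranges over class $2$ and $z$ over class $1$. The function $u=\min\{R,\min_z(v_z+c(\cdot,z))\}$ satisfies $u(x)\ge u_x$ and $u(z)\le v_z$, which proves \eqref{eq:matchdual}.

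In the definition of $G_\lambda$, the component with the larger $\lambda_m$ may be replaced by one minus the other. So we may take $f_2=u/R$ and $f_1=1-u/R$. This gives the formula for $G_\lambda$ and, by symmetry between the classes, the formula for $\cG$. For given $R$, the least value of $|\lambda|$ is $2/R$. Thus $2t_*=\sup_RI_R$.

An optimal matching for penalty $R+1$ leaves unmatched every class-$2$ point that has no class-$1$ point within distance $R+1$. Evaluating this matching with penalty $R$ gives
\[
\gamma_{R+1}(a,b)\ge\gamma_R(a,b)+b\exp\big(-av_d(R+1)^d\big).
\]
Since $\Psi^*>0$ and $I_R\le R\Psi^*<\infty$, we obtain $I_R<I_{R+1}\le2t_*$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:value}]
By Lemma~\ref{lem:dual} and rescaling, $V_n(sn^{-1/d})=\inf_{\lambda\in(0,\infty)^M}\{F_n(\lambda)+s|\lambda|\}$. Both $F_n$ and its limit take values in $[0,M]$ and are nonincreasing in each coordinate. In both infima we may therefore restrict to $|\lambda|\le M/s+1$. Rounding the coordinates up to multiples of $\delta$ increases the objective by at most $Ms\delta$ and leaves finitely many $\lambda$. Apply Lemma~\ref{lem:lln} to these, and let $\delta\to0$.
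\end{proof}

\begin{proof}[Proof of sufficiency in (a) and (c)]
For almost every $x$, $n\mu(B(x,An^{-1/d}))\to v_dA^dp(x)$. So \eqref{eq:tight} holds with $\rho_n=n^{-1/d}$, and by Lemma~\ref{lem:criterion} it suffices to show that $n^{-1/d}|\lambda^*|\to0$ in probability. For $0<s<t$ and large $n$, \eqref{eq:super}, \eqref{eq:value} and Lemma~\ref{lem:approx} give
\begin{equation}\label{eq:slope}
n^{-1/d}|\lambda^*|\le\frac{V_n(\vartheta_n)-V_n(sn^{-1/d})}{n^{1/d}\vartheta_n-s}\le\frac{\Psi^*-V(s)+o_P(1)}{n^{1/d}\vartheta_n-s}.
\end{equation}
If $t=\infty$, take $s=1$. If $t>t_*$, take $s\in(t_*,t)$, so that $V(s)=\Psi^*$.

It remains to treat $M=2$ and $t=t_*<\infty$. Given $R_0$, Lemma~\ref{lem:match} allows us to choose $s$ with $I_{R_0}<2s<2t_*$. Then
\[
\Psi^*-V(s)=\sup_{R>0}\frac{I_R-2s}R\le\frac{2(t_*-s)}{R_0}.
\]
So \eqref{eq:slope} is at most $2/R_0+o_P(1)$, and $R_0$ is arbitrary.
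\end{proof}

\begin{proof}[Proof of (b), and of necessity in (c)]
Choose $s\in(t,t_*)$ and pass to a subsequence on which $\vartheta_n\le sn^{-1/d}$. Define $\delta>0$ by $4M\delta=\Psi^*-V(s)$. We work with the rescaled sample $\omega_n=\{(x_i,y^i)\}$. On it, $f_m^*$ is $\ell_m$-Lipschitz, where $\ell=n^{-1/d}\lambda^*$.

\emph{Step 1: many noisy samples are fitted.} We have
\[
V_n(sn^{-1/d})\ge V_n(\vartheta_n)\ge\hPsi(f^*)\ge\frac1n\sum_{i\text{ noisy}}\big(1-f^*_{y^i}(x_i)\big).
\]
Taking expectations gives $\liminf_n\frac1n\E\sum_{i\text{ noisy}}f^*_{y^i}(x_i)\ge4M\delta$. Let $I$ be the set of noisy $i$ with $f^*_{y^i}(x_i)\ge2\delta$. The other terms contribute at most $2M\delta$, so
\begin{equation}\label{eq:fitted}
\liminf_n\E|I|/n\ge2M\delta .
\end{equation}

\emph{Step 2: most noisy samples are near an isolated cluster of their class.} For $\alpha>0$, an \emph{$(m,\alpha)$-island} is a ball $B(z,1)$ that contains exactly $k$ sample points, all of class $m$, and such that $B(z,3+1/\alpha)$ contains no others. Call a noisy sample $i$ \emph{$(\alpha,R)$-good} if $B(x_i,2R)$ contains at most $R^{d+1}$ sample points and there is a $(y^i,\alpha)$-island $B(z,1)\subset B(x_i,R)$ with
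\[
\int_{B(z,1)}(p_*-p_{y^i})(n^{-1/d}w)\,dw\ge1/R .
\]
For fixed $\alpha$, we claim that
\begin{equation}\label{eq:good}
\lim_{R\to\infty}\limsup_n\frac1n\E\#\{i\text{ noisy and not $(\alpha,R)$-good}\}=0 .
\end{equation}
Condition on a noisy sample of class $m$ at $\xi^i=x$. Almost surely $x$ is a Lebesgue point with $0<p_m(x)<p_*(x)$, by Assumption~\ref{ass}. The other points converge locally to Poisson processes. In the limit, islands occur at well-separated locations independently and with a fixed positive probability. The number of points in a ball of radius $2R$ has mean $O(R^d)$. The integral tends to $v_d(p_*-p_m)(x)>0$, uniformly over $z\in B(x_i,R)$. Hence the conditional probability of not being good vanishes in the iterated limit, and bounded convergence gives \eqref{eq:good}.

\emph{Step 3: separating the Lipschitz constants.} Put $\alpha_0=1$. For $j=0,\dots,M$, choose $R_j\ge1$ so that the upper limit in \eqref{eq:good} for $(\alpha_j,R_j)$ is at most $\delta/2$, and put
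\[
\alpha_{j+1}:=\min\Big\{\frac{\alpha_j}2,\ \frac\delta{2kMR_j}\Big\}.
\]
Let $I'$ be the set of $i\in I$ that are $(\alpha_j,R_j)$-good for all $j$. By \eqref{eq:fitted}, $\liminf_n\E|I'|/n\ge M\delta$.

One of the $M+1$ disjoint intervals $[\alpha_{j+1},\alpha_j)$ contains none of $\ell_1,\dots,\ell_M$. Fix such a $j$, which may depend on the sample. Call class $m$ \emph{slow} if $\ell_m<\alpha_{j+1}$, and \emph{fast} otherwise. Put $\sigma:=1-\sum_{l\text{ slow}}f_l^*$.

\emph{Step 4: the islands are fitted too.} Let $i\in I'$ and $m=y^i$, and let $S$ be the set of $k$ points in the corresponding $(m,\alpha_j)$-island. We show that $f_m^*\ge\delta$ on $S$. On the sample points in $B(x_i,R_j)$, the function $\sigma$ and every slow $f_l^*$ oscillate by at most $2R_jM\alpha_{j+1}\le\delta/k$. If $m$ is slow, the claim follows from $f_m^*(x_i)\ge2\delta$.

If $m$ is fast, then $f_m^*\le\sigma$, so $\sigma_0:=\min_S\sigma\ge2\delta-\delta/k$. Modify $f^*$ on $S$ only, setting component $m$ to $\sigma_0$ and all other fast components to zero. The result is admissible with the same $\lambda^*$, because $S$ is at distance more than $1/\alpha_j$ from all other points and fast classes have $\ell_l\ge\alpha_j$. All points of $S$ have class $m$, so optimality of $f^*$ gives $\sum_Sf_m^*\ge k\sigma_0$. Each term of this sum is at most $\sigma_0+\delta/k$. Each term is therefore at least $\sigma_0-(k-1)\delta/k\ge\delta$.

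\emph{Step 5: counting the errors.} The $k$ nearest neighbors of any query in the island are exactly $S$. By \eqref{eq:vote} and $\pi^*\ge f^*$, we have $\hpi_{n,m}\ge\delta$ there. So the island contributes at least $\delta/(nR_j)$ to \eqref{eq:excess}. A query lies in the islands of at most $R_j^{d+1}$ indices $i\in I'$, since the corresponding $x_i$ are within $2R_j$ of one another. With $R=\max_jR_j$, we obtain along the subsequence
\[
\liminf_n\E\Psi(\hpi_n)-\Psi^*\ge\delta R^{-d-2}\liminf_n\E|I'|/n\ge M\delta^2R^{-d-2}>0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:constant}}

Part (a) follows from Lemma~\ref{lem:match} by monotone convergence. For the other parts, note that rescaling space gives $\gamma(sa,sb)=s^{1-1/d}\gamma(a,b)$.

\begin{proof}[Proof of (b)]
The case $b=0$ is trivial. By scaling, take $a=1$ and $b=q\in(0,1)$. Let $S(x)$ be the number of class-$1$ points minus the number of class-$2$ points in $[0,x]$. This is a continuous-time random walk with drift $1-q$. For integers $j\ge0$, let $\sigma_j$ be the first time that $S>j$, and put
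\[
Y_j:=\min_{z\ge0}\int_0^\infty\big|\1\{S(x)>j\}-\1\{x\ge z\}\big|\,dx .
\]
The minimum is attained at some $z_j\ge\sigma_j$. By the strong Markov property, $Y_j$ is independent of $\sigma_j$ and has the law of $Y_0$.

\emph{Step 1: $\gamma(1,q)=(1-q)\E Y_0$.} Given a partial matching in $[0,L)$, define $H(x)$ like $S(x)$, but counting only unmatched points. At least $|S(x)-H(x)|$ edges cross $x$, and the down-jumps of $H$ are the unmatched class-$2$ points. The cost is therefore at least
\[
\sum_{j\ge0}\Big(\int_0^L\big|\1\{S>j\}-\1\{H>j\}\big|\,dx+R\,\#\{\text{jumps of $H$ from $j+1$ to $j$}\}\Big).
\]
If $S>j$ on $[L,\infty)$, the $j$th term is at least $\min(R,Y_j)$. This event has probability tending to one, uniformly over $j\le(1-\varepsilon)(1-q)L$. Hence $\gamma_R\ge(1-q)\E\min(R,Y_0)$.

Conversely, let $H(x)=\sum_{j\ge0}\1\{x\ge z_j\}$. This function is nondecreasing, and $H(L)\le\bar S:=\max_{[0,L]}S$. For $u$ as in \eqref{eq:matchdual}, integration by parts gives
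\[
-\int_0^Lu\,dS\le-\int_0^Lu\,d(S-H)\le R(\bar S-S(L))+\int_0^\infty(-S)_+\,dx+\sum_{j\ge0}Y_j\1\{\sigma_j\le L\}.
\]
Since the drift is positive, the first two terms have means bounded in $L$. The last term has mean $\E Y_0\,\E\bar S$, and $\E\bar S=(1-q)L+O(1)$. Thus $\gamma_R\le(1-q)\E Y_0$. Now let $R\to\infty$.

\emph{Step 2: an excursion formula for $\E Y_0$.} After $\sigma_0$, the walk spends time $U_1$ in $\{S>0\}$, then time $U'_1$ in $\{S\le0\}$, and so on. After $N$ such pairs it stays positive forever, and $\PP(N\ge i)=q^i$. Conditioning the walk to descend one level interchanges its two jump rates. Hence, given $N$, all these durations are independent with the law of $\sigma_0$, which has mean $1/(1-q)$. An optimal $z$ is one of the upcrossing times, so
\[
Y_0=\sum_{l\le N}U'_l-\max_{0\le i\le N}W_i,\qquad W_i:=\sum_{l\le i}(U'_l-U_l).
\]
We may regard $W$ as an infinite random walk independent of $N$. Kac's identity \cite{Kac} states that $\E\max_{0\le i\le j}W_i=\sum_{i=1}^j\E(W_i)_+/i$ for a random walk with integrable steps. Let $\varphi$ be the characteristic function of $\sigma_0$. Since $W_i$ is symmetric, $\E(W_i)_+=\frac1\pi\int_0^\infty(1-|\varphi(s)|^{2i})s^{-2}\,ds$. Summing with weights $q^i/i$ yields
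\begin{equation}\label{eq:kac}
\E Y_0=\frac q{(1-q)^2}-\Lambda,\qquad\Lambda:=\frac1\pi\int_0^\infty\log\frac{1-q|\varphi(s)|^2}{1-q}\,\frac{ds}{s^2}.
\end{equation}

\emph{Step 3: evaluating $\Lambda$.} Conditioning on the first jump gives $q\varphi+1/\varphi=1+q-\mathrm is$. Writing $\varphi=re^{\mathrm i\theta}$, this becomes
\[
(1+qr^2)\cos\theta=(1+q)r,\qquad(1-qr^2)\sin\theta=sr .
\]
So we may take $\theta\in(0,\pi/2)$ for $s>0$. Put $\kappa=2\sqrt q/(1+q)$ and $w=(1-qr^2)/(1+qr^2)$. Then
\[
w=\sqrt{1-\kappa^2\cos^2\theta},\qquad s=(1+q)w\tan\theta,\qquad1-qr^2=\frac{2w}{1+w}.
\]
In particular, $\theta\mapsto s$ is an increasing bijection onto $(0,\infty)$. The logarithm in \eqref{eq:kac} vanishes at $\theta=0$ and has $\theta$-derivative $\kappa^2\cos\theta\sin\theta/(w^2(1+w))$. By Tonelli's theorem,
\[
\Lambda=\frac1\pi\int_0^{\pi/2}\frac{\kappa^2\cos\theta\sin\theta}{s\,w^2(1+w)}\,d\theta=\frac1{\pi(1+q)}\int_0^{\pi/2}(w^{-3}-w^{-2})\,d\theta .
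\]
The integrals of $w^{-3}$ and $w^{-2}$ have the standard values $\mathsf E(\kappa)/(1-\kappa^2)$ and $\pi/(2\sqrt{1-\kappa^2})$. Since $\sqrt{1-\kappa^2}=(1-q)/(1+q)$, we obtain
\[
\gamma(1,q)=\frac q{1-q}-\frac{(1+q)\mathsf E(\kappa)}{\pi(1-q)}+\frac12=\frac{1+q}{2(1-q)}\Big(1-\frac2\pi\mathsf E(\kappa)\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
Fix intensities $\mathbf a$, labeled so that $a_1$ is the largest.

For the lower bound, let $r_i$ be the distance from $x_i$ to the nearest other point of the configuration. Put $w_i=\min(1,\ell r_i)\1\{y_i\ne1\}$ and $f(x_i)=w_ie_{y_i}+(1-w_i)e_1$. Between $x_i$ and $x_j$, each component changes by at most $\max(w_i,w_j)\le\ell c(x_i,x_j)$. So $G_{(\ell,\dots,\ell)}\ge N_1+\sum_iw_i$. Restricting a Poisson process to a cube only increases the $r_i$. With $\zeta$ a standard exponential variable, the Mecke formula therefore gives
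\begin{equation}\label{eq:Glower}
\cG(\ell,\dots,\ell)\ge\int(p-p_*)\,\E\min\{1,\ell D\zeta^{1/d}\}\,dx .
\end{equation}
Divide by $M\ell$ and let $\ell\downarrow0$. Since $\E\zeta^{1/d}=\Gamma(1+1/d)$, the lower bound follows by monotone convergence.

For the upper bound, we use the following theorem of Talagrand \cite{Tal}. For $d\ge3$ and any norm, let $\mathcal M_N$ be the least total length of a perfect matching between two independent uniform samples of size $N$ in $[0,1]^d$. Then, almost surely,
\[
\limsup_NN^{1/d-1}\mathcal M_N\le c_d:=v_d^{-1/d}(1+C_0\log d/d).
\]
In $\Pi^L_{(1,1)}$, match $\min(N_1,N_2)$ randomly chosen points of each class and leave the others unmatched. This gives $L^{-d}T_R\le c_d+o_P(1)$. The bound $T_R\le RN_2$ provides uniform integrability, so $\gamma(1,1)\le c_d$. Keeping each class-$2$ point with probability $b/a$ shows that
\[
\gamma(a,b)\le(b/a)\gamma(a,a)\le c_d\,b\,a^{-1/d}.
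\]

Now match each class $m\ne1$ into class $1$ separately, with penalty $1/\lambda_m$. If $x$ is matched to $z$, then $f_m(x)\le f_m(z)+\lambda_mc(x,z)$; if $x$ is unmatched, then $f_m(x)\le1$. Since $\sum_mf_m(z)\le1$, summing gives
\[
g(\lambda;\mathbf a)\le\sum_{m\ne1}\lambda_m\gamma(a_1,a_m)\le|\lambda|\,c_d\,a_1^{-1/d}\sum_{m\ne1}a_m .
\]
Integrate, and use $p_*\ge p/M$. For $M=2$, inserting the bound on $\gamma$ into part (a) saves a factor of two.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nothing}}

\begin{proof}
Below, $C$ denotes universal constants. We have $|J/\bar D-\Psi^*|\le\eta$ and $J/\bar D\le2$. By Theorem~\ref{thm:constant}(c), $|2t_*/J-1|\le C\log d/d$. This proves the first claim.

Apply \eqref{eq:Glower} with $\ell=1/\bar D$. For $a,b\ge0$ we have $1-\min(1,ab)\le(1-a)_++(1-b)_+$, and $\E(1-\zeta^{1/d})_+\le1/d$. Hence $\cG(\ell,\ell)\ge\Psi^*-C\eta$. By \eqref{eq:value} and the first claim,
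\[
V(ut_*)\le C\eta+2ut_*/\bar D\le u\Psi^*+C\eta .
\]
Let $(\lambda^*,f^*)$ be the pair from Lemma~\ref{lem:dual} at radius $\vartheta_n$. Then $V_n(\vartheta_n)=\hPsi(f^*)+\vartheta_n|\lambda^*|$ and $V_n(\vartheta_n/u)\le\hPsi(f^*)+\vartheta_n|\lambda^*|/u$. Eliminating $\lambda^*$ gives
\[
(1-u)\hPsi(f^*)\le V_n(\vartheta_n)-uV_n(\vartheta_n/u)\to V(ut_*)-u\Psi^*\le C\eta .
\]
Put $w_i=1-\pi^*_{y^i}(\xi^i)$. Since $\pi^*\ge f^*$, we conclude that
\begin{equation}\label{eq:train}
\limsup_n\frac1n\E\sum_iw_i\le\frac{C\eta}{1-u}.
\end{equation}

It remains to pass from the training points to a query, with no loss that depends on the dimension. The probability of disagreement is $\E w_{\tau_1(X)}$. For $K>0$, the set $B_i=\{x:n\mu(B(\xi^i,c(x,\xi^i)))\le K\}$ has $\mu(B_i)\le K/n$. Therefore
\[
\E w_{\tau_1(X)}\le\frac K{2n}\E\sum_iw_i+\PP(X\notin B_{\tau_1(X)}).
\]
Condition on $X=x$, a Lebesgue point with $p(x)>0$, and let $r=c(x,\xi^{\tau_1(x)})$. Then $np(x)v_dr^d$ converges in law to $\zeta$. Since $B(\xi^{\tau_1(x)},r)\subset B(x,2r)$, the former ball has $\mu$-measure $(1+o_P(1))p(x)v_dr^d$. So the last probability tends to $e^{-K}\le1/K$. Use \eqref{eq:train} and take $K=\sqrt{(1-u)/\eta}$.
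\end{proof}

\subsection{Proof of Theorem~\ref{thm:metric}}

Call a sample \emph{$r$-isolated} if no other sample lies within distance $r$ of it. If $n\ge2K$ and $n\mu(B(x,r))<K$, then a sample located at $x$ is $r$-isolated with probability at least
\begin{equation}\label{eq:isolated}
\prod_m\big(1-P_m(B(x,r))\big)^n\ge e^{-2K}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
By \eqref{eq:super} and Lemma~\ref{lem:approx}, the multipliers at radius $\vartheta_n$ satisfy
\[
\varepsilon\rho_n|\lambda^*|\le V_n(\vartheta_n)-V_n(\rho_n)=o_P(1).
\]
By Lemma~\ref{lem:criterion}, it remains to verify \eqref{eq:tight}.

Take $\delta>0$ and $h$ from Lemma~\ref{lem:approx}, and let $I$ be the set of noisy, $A\rho_n$-isolated samples. Define $f(\xi^i)=e_{y^i}$ for $i\in I$, and $f=h$ on the rest of $\hXi$. Since $\rho_n\to0$, every component of $f$ is $1/(A\rho_n)$-Lipschitz for large $n$. The loss of $f$ is zero on $I$, at most one on the other noisy samples, and $1-h_{y^*}$ on the remaining samples. By Lemma~\ref{lem:dual},
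\[
\E V_n(\rho_n)\le\Psi^*-\E|I|/n+\delta+M/A .
\]
The left side tends to $\Psi^*$ and $\delta$ is arbitrary, so $\limsup_n\E|I|/n\le M/A$. Let $\nu$ be the measure with density $p-p_*$. By \eqref{eq:isolated},
\[
\limsup_n\nu\{x:n\mu(B(x,A\rho_n))<K\}\le e^{2K}M/A .
\]
Since $p_*<p$ holds $\mu$-almost everywhere, the finite measure $\mu$ is absolutely continuous with respect to $\nu$. This gives \eqref{eq:tight}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:universal}}

\begin{proof}
By separability, $\mu$-almost every $x$ has $\mu(B(x,r))>0$ for all $r>0$. Hence $\E\widehat\vartheta_n^2\to0$, and $\beta_n(r,K)\to0$ for each $r>0$. Fix $K\ge2k$ and $\delta>0$, and let
\[
r_n:=\inf\{r\ge0:\beta_n(r,K)\le\delta\}.
\]
Then $r_n\to0$. Since balls are closed, $\beta_n(\cdot,K)$ is right-continuous, and so $\beta_n(r_n,K)\le\delta$.

We claim that $\PP(\widehat\vartheta_n\ge5r_n)\to1$. We may assume $r_n>0$. The set $F=\{x:n\mu(B(x,r_n/2))<K\}$ has $\mu(F)>\delta$. Let $N$ count the $(r_n/4)$-isolated samples in $F$. By \eqref{eq:isolated}, $\E N\ge n\delta e^{-2K}$.

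For every $z$ we have $\mu(F\cap B(z,r_n/4))\le K/n$, because this set is empty or lies in $B(x,r_n/2)$ for some $x\in F$. Moving one sample from $z$ to $z'$ changes $N$ by at most one plus the number of other samples in $F\cap(B(z,r_n/4)\cup B(z',r_n/4))$. The second moment of this number is bounded in terms of $K$, so the Efron--Stein inequality gives $\operatorname{Var}N=O(n)$. Thus, with probability tending to one,
\[
\widehat\vartheta_n^2\ge\frac{\delta e^{-2K}}{2M}\cdot\frac{r_n}4\ge25r_n^2,
\]
which proves the claim.

On this event, Proposition~\ref{prop:bound} with $r=r_n$ and Lemma~\ref{lem:approx} give
\[
\Psi(\hpi_n)\le V_n(\widehat\vartheta_n)+Z\le\Psi^*+o_P(1)+Z,
\]
where $\E Z\le2\delta+M^{3/2}/\sqrt K+4M/K$. Letting $\delta\to0$ and $K\to\infty$ completes the proof.
\end{proof}

\end{document}
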